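# Fictitious Play in Multiplayer Harmonic Games: The Exact Worst Case

Claude

*Autonomous unpublished manuscript*

## Abstract

The Hodge Decomposition splits a finite game into potential, harmonic and non-strategic parts. With two players, fictitious play (FP) converges on the potential part and on the harmonic part. We ask how close FP comes to equilibrium on a harmonic game with $N$ players, and we determine the worst case exactly. For payoffs in $[0,1]$ and every $N\ge 3$, the worst long-run error of a player is $1-1/N$, the same as in arbitrary games. The worst long-run average error is $\min\{(N-2)/2,\,1-1/N\}$. The lower bounds hold at all large times, under every tie-breaking rule, and on open sets of games. We also construct an attracting cycle in a $2\times2\times2$ harmonic game. It follows that any game can be made harmonic, with its FP preserved, by adding three players with two actions each.

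## 1 Introduction

In fictitious play (FP) [Brown, 1951], every player repeatedly best responds to the empirical frequencies of the other players. FP approaches the set of Nash equilibria (NE) in two-player zero-sum games [Robinson, 1951] and in potential games [Monderer and Shapley, 1996]. Chen et al. [2022] study FP through the Hodge Decomposition of Candogan et al. [2011]. They observe that FP converges on each component of a bimatrix game, and then identify mixtures of components on which it still converges.

The decomposition exists for any number of players, and FP always converges on its potential part. There are good reasons to expect the same of the harmonic part. Harmonic games are regarded as the multiplayer counterpart of zero-sum games, uniform play is always an NE of them, and optimistic learning converges on them [Legacci et al., 2024b]. We therefore ask: *what does the harmonic structure guarantee for FP when there are more than two players?*

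**Our techniques and results.** The error of a player is the most she can gain by deviating from the empirical strategies. Our upper bounds use the best response utility function. Our lower bounds use a zero-sum race around a circle, which becomes harmonic after adding idle actions and a small correction. Our contributions are the following.

- We determine the supremum of the long-run error of FP over games with payoffs in $[0,1]$. The column $N=2$ below was known.

| | $N=2$ | $N=3$ | $N\ge4$ |
|---|---|---|---|
| All games, largest error | $1/2$ | $2/3$ | $1-1/N$ |
| Harmonic games, largest error | $0$ | $2/3$ | $1-1/N$ |
| Harmonic games, average error | $0$ | $1/2$ | $1-1/N$ |

- For every $N\ge3$ and all action sets of size at least two, we find an open set of harmonic games on which FP fails from an open set of priors.
- We show that FP on an arbitrary game is reproduced exactly inside a harmonic game with three additional players.

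**Related works.** Legacci et al. [2024a; 2024b] proved that continuous-time regularized learning is recurrent on harmonic games and that its extrapolated discrete-time variants converge. Lazarsfeld et al. [2026] obtained linear rates for optimistic learning. Ewerhart and Valkanova [2020] proved that FP converges on zero-sum networks of two-player games, and showed that it can fail on general multiplayer zero-sum games. Harmonic games are a much narrower class, because their payoffs must cancel after each player's payoff is normalized.

The classical $2\times2\times2$ cycle [Jordan, 1993; Gaunersdorfer and Hofbauer, 1995] occurs in a game that is not harmonic. Biggar and Papadimitriou [2026] proved that cycles without outgoing better replies are stable. In a harmonic game the net incentive to enter any set of profiles is zero, so a different mechanism is needed.

The closest quantitative results concern arbitrary bimatrix games. Conitzer [2009] proved the asymptotic guarantee $1/2$, and our bound $1-1/N$ is his argument with a different exponent. Goldberg et al. [2011] showed that $1/2$ is tight. We borrow their idea of a long cycle of actions whose running times grow slowly but geometrically. Our task is to sustain such a cycle under the harmonic constraint, which is impossible with two players.

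**Paper organization.** Section 2 fixes notation. Section 3 gives the matching bounds. Section 4 treats small games and the embedding of arbitrary games, and Section 5 concludes. The lemmas are proved in the Appendix.

## 2 Background

### 2.1 Games and approximation errors

A game $\mathbf G=(u_1,\dots,u_N)$ has finite action sets $A_i$ of sizes $m_i\ge2$. Payoffs extend multilinearly to mixed profiles $\mathbf p=(\mathbf p_1,\dots,\mathbf p_N)$. The **error** of player $i$ is
$$\varepsilon_i(\mathbf p)=\max_{b\in A_i}u_i(b,\mathbf p_{-i})-u_i(\mathbf p).$$
With $w_i=m_i/\sum_jm_j$, the largest and average errors are
$$\mathrm{ME}=\max_i\varepsilon_i,\qquad \mathrm{AE}=\sum_iw_i\varepsilon_i .$$
Both vanish exactly at the NE. We write $[t]=\{1,\dots,t\}$ and use the supremum norm on payoffs.

### 2.2 Harmonic games

Let $\mathrm{Av}_j$ average a function of the action profile uniformly over $a_j$, and put $\tilde u_i=u_i-\mathrm{Av}_iu_i$.

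**Definition 1** [Candogan et al., 2011]. A game is **non-strategic** if $\tilde u_i=0$ for all $i$, **normalized** if $\tilde u_i=u_i$ for all $i$, and **harmonic** if
$$\sum_i m_i\tilde u_i=0. \tag{1}$$

Adding a non-strategic game changes neither best responses nor errors.

### 2.3 Fictitious play

An **FP** starts from a pure profile $\mathbf p(1)$ and satisfies
$$\mathbf p_i(t+1)=\frac{t}{t+1}\mathbf p_i(t)+\frac1{t+1}\mathbf b_i(t),$$
where $\mathbf b_i(t)$ is a pure best response to the product distribution $\mathbf p_{-i}(t)$. Ties may be broken arbitrarily. An **FP with a prior** follows the same rule from an arbitrary mixed profile at some starting time.

A **continuous-time FP (CFP)**, written in logarithmic time $\tau$, is a Lipschitz path with $\dot{\mathbf p}_i=\mathbf b_i-\mathbf p_i$ almost everywhere, where $\mathbf b_i$ is a mixed best response to $\mathbf p_{-i}$.

We extend an FP to real times by interpolating $t\,\mathbf p(t)$ linearly. The following link between the two processes is standard; compare Hofbauer and Sorin [2006].

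**Lemma 1.** *Let $\mathbf G^k\to\mathbf G$ and $t_k\to\infty$. Let $\mathbf p^k$ be an FP of $\mathbf G^k$, possibly with a prior, defined on $[t_k,\infty)$. Then a subsequence of the paths $\tau\mapsto\mathbf p^k(t_ke^\tau)$ converges, uniformly on compact intervals, to a CFP of $\mathbf G$.*

## 3 Worst-case errors on harmonic games

Put
$$\theta_N=\min\Big\{\frac{N-2}{2},\,1-\frac1N\Big\}.$$
Thus $\theta_2=0$, $\theta_3=1/2$, and $\theta_N=1-1/N$ for $N\ge4$.

### 3.1 Upper bounds by the best response utility function

**Theorem 1.** *Suppose all payoffs lie in $[0,1]$. Every FP satisfies $\mathrm{ME}(\mathbf p(t))\le1-1/N+1/t$. If the game is harmonic, then also $\limsup_t\mathrm{AE}(\mathbf p(t))\le\theta_N$.*

*Proof.* For $1\le s<t$, the distribution $\mathbf p_{-i}(t)$ is a mixture in which $\mathbf p_{-i}(s)$ has weight $(s/t)^{N-1}$. So the action played in round $s+1$ is within $1-(s/t)^{N-1}$ of optimal at time $t$. This also holds for $s=0$. Averaging over $0\le s<t$ gives the first claim.

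Now assume (1), and let $U_i(\mathbf p)=\max_b\tilde u_i(b,\mathbf p_{-i})$. Then $\mathrm{AE}=\sum_iw_iU_i$, which is an $N$-player form of the best response utility function [Harris, 1998; Hofbauer and Sorin, 2006; Chen et al., 2022].

Along a CFP, the function $\tau'\mapsto U_i(\mathbf p(\tau'))-\tilde u_i(\mathbf b_i(\tau),\mathbf p_{-i}(\tau'))$ is nonnegative and vanishes at $\tau$. Hence, almost everywhere,
$$\dot U_i=\sum_{j\ne i}\tilde u_i(\mathbf b_i,\mathbf b_j,\mathbf p_{-ij})-(N-1)U_i .$$
Group the terms by unordered pairs, and use (1) and $|\tilde u_l|\le1$:
$$\frac{d}{d\tau}\mathrm{AE}+(N-1)\mathrm{AE}=-\sum_{\{i,j\}}\sum_{l\ne i,j}w_l\,\tilde u_l(\mathbf b_i,\mathbf b_j,\mathbf p_{-ij})\le\binom{N-1}{2}.$$
Every CFP therefore has $\mathrm{AE}\le(N-2)/2+e^{-(N-1)T}$ at time $T$.

Given an FP, choose times $t_k$ realizing the limsup and apply Lemma 1 from the times $t_ke^{-T}$. Letting $T\to\infty$ bounds the limsup by $(N-2)/2$. Since $\mathrm{AE}\le\mathrm{ME}$, the result follows. ∎

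### 3.2 Matching lower bounds

**Theorem 2.** *Let $N\ge3$ and $\epsilon>0$. There is a harmonic game $\mathbf H$, with payoffs in $(0,1)$ and equally many actions for all players, and a set $S$ containing at least a $1-\epsilon$ fraction of the pure profiles, such that every FP starting in $S$ satisfies*
$$\liminf_{t\to\infty}\varepsilon_i(\mathbf p(t))\ge\theta_N-\epsilon\quad\text{for every player }i .$$
*For $N=3$ there is also such a pair $(\mathbf H,S)$ with the conclusion replaced by $\liminf_t\varepsilon_1(\mathbf p(t))\ge2/3-\epsilon$. Both conclusions hold for all games sufficiently close to $\mathbf H$.*

Theorems 1 and 2 give all entries of the table with $N\ge3$. By the last sentence of Theorem 2, the failure persists on the mixtures $\lambda\mathbf P+(1-\lambda)\mathbf H$, for every potential game $\mathbf P$ and all small $|\lambda|$.

**Parameters.** Fix $0<c\le1/N$ and put $\theta=(1-c)\theta_N$, so that $\theta\ge c$. For a large integer $n$, put
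$$h=n^{-2},\qquad\gamma=h^{N-1},\qquad M=10Nn^3 .$$
Since $N\ge3$, we have $\gamma M\to0$. Unless stated otherwise, asymptotic notation refers to $n\to\infty$ with $N$ and $c$ fixed, uniformly in everything else.

**A race on the line.** Player $i$ chooses an integer position $a_i\equiv i\pmod N$. We use the following terms.

- Two positions are *close* if they differ by less than $N$.
- A tuple of positions is *spread* if no two of its entries are close.
- A *block* is a profile consisting of $N$ consecutive integers.
- Player $i$ is *safe* if $a_i>\min_ja_j$ and $a_i>\max_ja_j-N$. Otherwise she is *exposed*.

Thus a player is exposed exactly when she is last or some opponent is at least $N$ ahead of her.

Player $i$ receives $\phi_i(a_{-i})$, which equals $\theta$ if $a_{-i}$ is spread and $c$ otherwise. The exposed players pay the total $\Phi=\sum_j\phi_j$ in equal shares. Let $\ell_i(a)$ be the share of player $i$, with $\ell_i=0$ if she is safe. With player indices taken modulo $N$, define
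$$g_i(a)=\phi_i(a_{-i})-\ell_i(a)+\gamma(a_{i+1}-a_i). \tag{2}$$
Then $\sum_ig_i=0$. The last term charges a small cost for moving forward.

For $N=3$ we also use an *unequal version*, which differs in one respect. At a spread profile where player 1 is exposed, she pays $2\theta$ and the other exposed player pays $\theta$. The lemmas below apply to both versions.

**Lemma 2.** *Every exposed player has $c\le\ell_i\le1$. At a block, only the last player is exposed, and she pays $Nc$.*

**A finite game.** Each player has $m$ actions. Of these, $K=M/N$ are *active*: for player $i$ they are the residues modulo $M$ that are congruent to $i$ modulo $N$. The other actions are *idle*.

A *lift* of an active profile is a choice of integer representatives with diameter less than $M/2$. If a lift exists, it is unique up to a common shift, and we define $g$ by (2). If there is no lift, or if some player is idle, we set $g=0$. For large $n$ we have $|g_i|\le2$.

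**Lemma 3.** *For each large $n$ and all sufficiently large $m$, there is a normalized harmonic game $v$ such that:*

*(a) $\|v_i-g_i\|<\gamma^2$ for all $i$;*

*(b) against idle opponents, the unique best response of player $i$ is position $i$.*

It is convenient to call the initial round "round 0". If it is all idle, then by (b) round 1 is the block $(1,\dots,N)$. The next lemma says that from then on the only change is that the last player occasionally jumps to the front.

**Lemma 4.** *Let $n$ be large, let $v$ be any game satisfying (a) and (b), and consider any FP of $v$ whose round 0 is all idle. There are integers $k(t)$, with $k(1)=N$ and $k(t+1)-k(t)\in\{0,1\}$, such that round $t\ge1$ is the block $\{k(t)-N+1,\dots,k(t)\}$ modulo $M$. In terms of these integer positions:*

*(i) in all but an $e^{-n}$ fraction of the rounds in $[t]$, all positions lie in $[k(t)-M/5,\,k(t)]$;*

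*(ii) each position is occupied in at most an $N(2h/c+1/t)$ fraction of the rounds in $[t]$.*

*Proof of Theorem 2.* Take $v$ and an FP as in Lemma 4, and fix $i$ and $t$. Draw $s_1,\dots,s_N$ independently and uniformly from $[t]$, and let $a_j$ be the integer position of player $j$ in round $s_j$. Modulo $M$, the law of $a$ is within $O(1/t)$ of the empirical mixed profile in total variation.

Let $z$ be the position of player $i$ in $[k(t)-N+2,\,k(t)+1]$. She is safe at $z$ against every sample, because no opponent is $N$ ahead and $(z,k(t)]$ contains at most $N-2$ integers. By (2), (a) and (i), deviating to $z$ shows that
$$\varepsilon_i\ge\mathbb E\,\ell_i(a)-o(1)-O(1/t).$$

By (ii), $a$ is spread with probability $1-O(h+1/t)$. At a spread profile only the leader is safe. If the leader is $i$, then $k(s_i)\ge a_i\ge a_j+N>k(s_j)$, and so $s_i>s_j$, for all $j\ne i$. This event has probability at most $1/N$. An exposed player at a spread profile pays $N\theta/(N-1)$. Therefore
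$$\liminf_t\varepsilon_i\ge\Big(1-\frac1N\Big)\frac{N\theta}{N-1}-o(1)=(1-c)\theta_N-o(1).$$
In the unequal version player 1 pays $2\theta=1-c$ instead, which gives $\liminf_t\varepsilon_1\ge\frac23(1-c)-o(1)$.

It remains to normalize the payoffs. For fixed $a_{-i}$, either $g_i(\cdot,a_{-i})$ vanishes identically, or by Lemma 2 all its values, including $0$, lie in
$$[\phi_i(a_{-i})-1-\gamma M/2,\ \phi_i(a_{-i})+\gamma M/2].$$
So the game $v$ of Lemma 3 has payoffs in $(0,1)$ after we multiply it by a factor $1-o(1)$ and add a non-strategic game. Call the result $\mathbf H$. It is harmonic and has the same FP sequences as $v$.

Let $S$ be the set of all-idle profiles, whose share is $(1-K/m)^N$. Choose $c$ small, then $n$ large, then $m$ large. Finally, (a) and (b) are open conditions, so the conclusions hold for all games near $\mathbf H$. ∎

## 4 Analysis on the smallest non-convergence example

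The games of Section 3 have many actions. We now show that two actions per player already allow non-convergence.

**Theorem 3.** *Let $N\ge3$ and $m_1,\dots,m_N\ge2$. There are a harmonic game $\mathbf H$ with these numbers of actions, a nonempty open set $V$ of mixed profiles, and $t_0,\epsilon>0$ with the following property. In every game sufficiently close to $\mathbf H$, every FP started at a time at least $t_0$ from a prior in $V$ has $\mathrm{ME}\ge\epsilon$ forever.*

### 4.1 The game and its cycle

Let $(\mu_1,\mu_2,\mu_3)=(1,2,4)$. For each cyclic permutation $(i,j,k)$ of $(1,2,3)$, put
$$F_i(y)=\mu_jy_j(1-y_k)-\mu_ky_k(1-y_j).$$
Then $\sum_i\mu_iy_iF_i=0$, since this sum is a determinant with two equal rows.

For $i\le3$, label one action of player $i$ by $+1$, one by $-1$, and any others by $0$. For $\delta>0$, let $y_i$ be her expected label divided by $\delta$. Define $\mathbf H_\delta$ by
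$$u_i=\frac{\mu_i}{m_i}\,y_iF_i(y)\quad(i\le3),\qquad u_i=0\quad(i>3).$$
This game is normalized and harmonic. In the time $\sigma=\tau/\delta$, each of its CFPs satisfies
$$\frac{dy_i}{d\sigma}\in\operatorname{Sgn}F_i(y)-\delta y_i,\qquad i=1,2,3, \tag{3}$$
where $\operatorname{Sgn}0=[-1,1]$.

**Lemma 5.** *For all small $\delta>0$, system (3) has an asymptotically stable periodic orbit $\Gamma\subset(-3,3)^3$, near which solutions are unique. At every point of $\Gamma$, some $F_i$ is nonzero and $y_1+y_2+y_3>0$.*

The idea is that at $\delta=0$ the system preserves volume and has a hexagonal orbit with non-real multipliers. Contracting the volume then forces both multipliers inside the unit circle.

*Proof of Theorem 3.* Fix a small $\delta<1/3$ and let $\mathbf H=\mathbf H_\delta$. For $i\le3$,
$$\varepsilon_i=\frac{\mu_i}{m_i}\big(|F_i|/\delta-y_iF_i\big).$$
By Lemma 5 there are $R,\epsilon>0$ such that $\mathrm{ME}\ge2\epsilon$ and $y_1+y_2+y_3>0$ whenever $y$ is within $2R$ of $\Gamma$.

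By asymptotic stability there are $\rho\in(0,R)$ and $T>0$ with the following property. Every CFP whose $y$ starts within $\rho$ of $\Gamma$ stays within $R$, and is within $\rho/2$ at $\tau=T$.

For all games close enough to $\mathbf H$ and all large $t$, an FP that is within $\rho$ at time $t$ stays within $2R$ during $[t,te^T]$ and is within $\rho$ at time $te^T$. Indeed, by Lemma 1 a sequence of counterexamples would converge to a CFP violating the previous paragraph. Iterating, the FP stays within $2R$ forever. Take $V=\{\mathbf p:\operatorname{dist}(y,\Gamma)<\rho\}$, and shrink the neighborhood of $\mathbf H$ so that errors change by at most $\epsilon$. ∎

### 4.2 Embedding arbitrary games

**Corollary 1.** *For every finite game $\mathbf G$ there is a harmonic game, obtained by adding three players with two actions each, with the following property. Start FP at a sufficiently large time, with priors in a suitable open set for the new players and arbitrary priors for the original ones. Then the original players have exactly their best responses from $\mathbf G$ in every round.*

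*Proof.* Number the original players $4,\dots,N$, and let $g_l$ be their payoffs. Define
$$u_l=\beta(y_1+y_2+y_3)\,\tilde g_l\quad(l\ge4),\qquad u_i=\tfrac12y_i\Big(\mu_iF_i-\beta\sum_{l\ge4}m_l\tilde g_l\Big)\quad(i\le3).$$
This game is normalized and harmonic, and it tends to $\mathbf H_\delta$ as $\beta\downarrow0$. The set $V$ constrains only the new players. For small $\beta>0$, the proof of Theorem 3 keeps $y_1+y_2+y_3$ positive forever. So each original player always maximizes a positive multiple of $\tilde g_l$. ∎

## 5 Conclusion and future work

The convergence of FP on both strategic components of the Hodge Decomposition is special to two players. With three players, the harmonic structure limits the average error to $1/2$, but does not improve the guarantee for an individual player. With four or more players it improves neither guarantee.

Two questions remain open. Theorem 2 covers all but an $\epsilon$ fraction of the pure initial profiles, and we do not know whether it can cover all of them. We also do not know how the worst error depends on the number of actions.

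## Appendix

### A Proof of Lemma 1

The rescaled paths satisfy $\dot{\mathbf p}=\mathbf b-\mathbf p$, where $\mathbf b$ is a best response profile in $\mathbf G^k$ to a point within $O(1/t_k)$ of $\mathbf p$. They are uniformly Lipschitz, so a subsequence converges uniformly on compact intervals. In the limit, $\dot{\mathbf p}_i+\mathbf p_i$ is almost everywhere a probability vector, being a weak limit of such vectors.

Suppose an action is not a best response in $\mathbf G$ at the limit point $\mathbf p(\tau)$. Then for all large $k$ it is unused on a fixed interval around $\tau$. Hence $\dot{\mathbf p}_i+\mathbf p_i$ is almost everywhere supported on best responses. ∎

### B Proofs in Section 3

#### B.1 Proof of Lemma 2

The leader is safe and the last player is exposed. Since $\Phi\ge Nc$, each share is at least $c$. Any two safe players are close, so there are three cases.

- With one safe player, $N-1$ players share $\Phi\le N\theta\le N-1$.
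- With two safe players, $N-2$ players share $\Phi\le2\theta+(N-2)c\le N-2$.
- With at least three safe players, $\Phi=Nc\le1$.

In the unequal version, $c\le\theta<2\theta\le1$. At a block all positions are pairwise close, so $\Phi=Nc$ and only the last player is exposed. ∎

#### B.2 Proof of Lemma 3

In this proof $n$ is fixed and $m\to\infty$. Let $\Pi=\prod_j(1-\mathrm{Av}_j)$, and put
$$f_i(a)=\Big(\mathbf 1[a_i=i]-\frac1m\Big)\Big(\mathbf 1[a_{i+1}\text{ active}]-\frac Km\Big),\qquad v_i=\Pi g_i+\frac{\gamma^2}{4}(f_{i-1}-f_i).$$
Then $\sum_iv_i=0$ and $\mathrm{Av}_iv_i=0$, so $v$ is normalized and harmonic.

Since $g_i$ vanishes when $a_j$ is idle, $\|\mathrm{Av}_jg_i\|\le2K/m$. Hence $\|\Pi g_i-g_i\|=O(1/m)$. As $|f_i|\le1$, (a) follows.

Suppose all opponents of $i$ are idle. In the expansion of $\Pi g_i$, only the terms that average over every opponent survive. Thus $\Pi g_i=O(m^{-(N-1)})=O(m^{-2})$ at such profiles, while
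$$f_{i-1}-f_i=\frac1m\big(K\cdot\mathbf 1[a_i=i]-\mathbf 1[a_i\text{ active}]\big).$$
This gives (b) for large $m$. ∎

#### B.3 Proof of Lemma 4

Call $k(t)$ the *front*. Let $q_t(x)$ be the fraction of rounds in $[t]$ in which the integer position $x$ is occupied, and put
$$\pi_t=\prod_{x=k(t)-N+2}^{k(t)}q_t(x).$$
We prove the block structure by induction, together with
$$k(t+1)>k(t)\ \Rightarrow\ \pi_t\ge\gamma,\qquad k(t+1)=k(t)\ \Rightarrow\ \pi_t\le2\gamma/c. \tag{4}$$
Assume that rounds $1,\dots,t$ have the stated form and that (4) holds at all earlier times. Write $k=k(t)$.

**Step 1: old rounds are negligible.** Let $t_x$ count the rounds in $[t]$ with front at most $x$. For $N\le x<k$, the front advanced just after round $t_x$. By (4), some position at least $x-N+2$ was occupied in at least $ht_x$ of the first $t_x$ rounds. So $t_{x-N}\le(1-h)t_x$, and this is trivial for $x<N$. Iterating $n^3$ times gives
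$$t_{k-1-M/10}\le(1-h)^{n^3}t\le e^{-n}t.$$
Since $N\le M/10$, this proves (i) at time $t$.

**Step 2: two tests.** Fix a player $i$. Let $x$ be her position in round $t$, and let $z$ be her position in $[k-N+2,k+1]$. Draw $s_j\in[t]$ independently and uniformly for $j\ne i$, and let $a_j$ be the position of $j$ in round $s_j$. Write $\mathbb P,\mathbb E$ for this law, and $\mathbb P',\mathbb E'$ for the law conditioned on $\max_js_j=t$. For an action $y$, put
$$\Delta(y)=g_i(z,a_{-i})-g_i(y,a_{-i}).$$
We claim that $y$ is not a best response after round $t$ if either of the following holds:

- **(T1)** $\mathbb E[\Delta(y)-\Delta(y')]\ge\gamma$ for some action $y'$;
- **(T2)** $\mathbb E'[\Delta(y)-\Delta(x)]\ge\gamma$.

FP maximizes the sum of $v_i(y,a_{-i})$ over all tuples $(s_j)\in\{0,\dots,t\}^{N-1}$, and $g_i$ vanishes on tuples containing $0$. The tuples without $0$ form at least a $2^{-N}$ fraction of all tuples, and also of those with maximum $t$. To see this, replace each $0$ by $1$.

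Since $2^{N+1}\gamma^2<\gamma$, property (a) now proves (T1). Under (T2), the same estimate shows that $x$ strictly beats $y$ on the tuples with maximum $t$. It weakly beats $y$ on the remaining tuples, because it was a best response after round $t-1$. This proves the claim.

**Step 3: only $z$ and positions behind it matter.** Call a sample *recent* if all its positions lie in $[k-M/5,k]$. For $s<t$ we have $\mathbb P'(s_j=s)\le1/t$. So by Step 1, under either law, non-recent samples contribute $O(e^{-n})=o(\gamma)$ to the expectations below.

On a recent sample, $(z,a_{-i})$ is a lift. Player $i$ is safe there, since no opponent is $N$ ahead and $(z,k]$ cannot hold all $N-1$ opponents. If $y$ has a representative for which $(y,a_{-i})$ is a lift, then
$$\Delta(y)=\ell_i(y,a_{-i})+\gamma(y-z). \tag{5}$$
If it has none, or if $y$ is idle, then $\Delta(y)\ge c-\gamma M$.

Call $y$ *trailing* if it has a representative $z-rN$ with $0<rN\le M/4$. This representative gives a lift on every recent sample.

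Let $y\ne z$ be non-trailing. In any lift, either $y\ge z+N$, or $y<z-M/4$, in which case player $i$ is last and $\Delta(y)\ge c-\gamma M$. Thus $\Delta(y)\ge N\gamma$ on all recent samples, and (T1) with $y'=z$ excludes $y$.

**Step 4: a player who is not last stays.** Here $x=z$. Let $y=z-rN$ be trailing. Under $\mathbb P'$, some opponent is sampled at her current position, which is at least $k-N+1$. Also $\mathbb P'(s_j=t)\ge1/N$ for each $j$.

If $r\ge2$, then $y$ is always exposed under $\mathbb P'$. If $r=1$ and $z<k$, then $y$ is exposed whenever the current leader is sampled at $k$. In both cases (5) gives $\mathbb E'\Delta(y)\ge c/N-o(1)$.

Now let $r=1$ and $z=k$. The opponents currently occupy $k-N+1,\dots,k-1$. The product of the frequencies $q_t$ of these positions is at least $\gamma$. Indeed, it equals $1$ if $k=N$. Otherwise it was at least $\gamma$ when the front left $k-1$, by (4), and these positions have been occupied ever since.

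Let $j$ be the opponent with the smallest frequency. The other $N-2$ frequencies have product at least $\gamma^{(N-2)/(N-1)}=n^2\gamma$. Given $s_j=t$, the other indices are independent and uniform. So with $\mathbb P'$-probability at least $n^2\gamma/N$, all opponents are at their current positions and $y$ is last. Hence
$$\mathbb E'\Delta(y)\ge\big(cn^2/N-N-o(1)\big)\gamma\ge\gamma .$$
In every case (T2) excludes $y$, so the player stays at $z$.

**Step 5: the last player stays or jumps to the front.** Here $x=k-N+1$ and $z=k+1$. Position $x$ is exposed exactly when all opponents are sampled at their current positions. A trailing $y\ne x$ is exposed as soon as one of them is. Let $q^*$ be the largest frequency $q_t$ of these current positions.

- If $q^*\ge c/2$, then $\mathbb E\Delta(y)\ge c^2/2-o(1)$, and (T1) excludes $y$.
- If $q^*<c/2$, condition $\mathbb P'$ on the first index $j$ with $s_j=t$. Since $N\ge3$ there is another opponent, and her index is uniform on $[t]$ or on $[t-1]$. So $x$ is exposed with $\mathbb P'$-probability at most $q^*$, while $y$ is always exposed. Thus $\mathbb E'[\Delta(y)-\Delta(x)]\ge c/2-o(1)$, and (T2) excludes $y$.

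Only $x$ and $z$ remain, so round $t+1$ has the stated form. By Lemma 2 and (5),
$$\mathbb E\Delta(x)=N(c\pi_t-\gamma)+o(\gamma).$$
Test (T1) excludes $z$ if $\pi_t<\gamma$, and it excludes $x$ if $\pi_t>2\gamma/c$. This proves (4) and completes the induction.

**Step 6: proof of (ii).** Suppose the front is constant in rounds $s-d+1,\dots,s+1$. Each factor of $\pi_s$ is then at least $d/s$, so (4) gives
$$d/s\le(2\gamma/c)^{1/(N-1)}\le2h/c.$$
Each value of the front therefore lasts at most $2ht/c+1$ of the rounds in $[t]$. A position is occupied during at most $N$ values of the front, which gives (ii). ∎

### C Proof of Lemma 5

**A hexagon at $\delta=0$.** Let $f$ be the $6$-periodic function with $f(\sigma)=2-|\sigma|$ on $[-3,3]$. Put $y_i(\sigma)=f(\sigma+2i-2)$. While $y_i$ rises, the pair $(y_j,y_k)$ follows the polygonal path
$$(1,1)\to(2,0)\to(1,-1)\to(0,0).$$
At $(1+s,1-s)$ and at $(s,-s)$, with $0<s\le1$,
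$$F_i=s\,[\mu_j(1+s)+\mu_k(1-s)]>0.$$
At $(2-s,-s)$, with $0\le s\le1$,
$$F_i=\mu_j(2-s)(1+s)-\mu_ks(1-s)\ge2\mu_j-\mu_k/4>0.$$
While $y_i$ falls, the pair traces the mirror image of this path, and exchanging $j$ and $k$ gives $F_i<0$. So the hexagon solves (3) with $\delta=0$. On it, $y_1+y_2+y_3\in[1,2]$, and at most one $F_i$ vanishes at a time.

At integer time $r$, player $i\equiv r+1\pmod3$ turns. At that moment $y_j$ and $y_k$ move in opposite directions, and:

- for even $r$, $(y_j,y_k)=(0,0)$ and $dF_i=\mu_j\,dy_j-\mu_k\,dy_k$;
- for odd $r$, $(y_j,y_k)=(1,1)$ and $dF_i=\mu_k\,dy_j-\mu_j\,dy_k$.

Since $F_i$ does not depend on $y_i$, each switching surface is crossed transversally, with the same normal velocity on both sides. For small $\delta$, solutions near the hexagon are therefore unique. The return map to a plane cutting the interior of one edge is smooth in the initial point and in $\delta$.

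**The return map at $\delta=0$.** Each linear piece of a nearby solution $y_i$ is a delayed copy of the corresponding piece of the hexagon. Let $d_r$ be the delay of the piece that begins at turn $r$. Just before that turn, players $i,j,k$ have delays $d_{r-3},d_{r-2},d_{r-1}$.

By the formulas for $dF_i$, the turn itself is delayed, to first order, by
$$\bar d=\tfrac12\big[d_{r-1}+d_{r-2}+\kappa_r(d_{r-1}-d_{r-2})\big],\qquad\kappa_r=(-1)^r\frac{\mu_k-\mu_j}{\mu_k+\mu_j}.$$
Reversing direction at that time gives $d_r=2\bar d-d_{r-3}$. The differences $e_r=d_r-d_{r-1}$ thus satisfy
$$e_r=\kappa_re_{r-1}+e_{r-2},\qquad(\kappa_0,\dots,\kappa_5)=\big(\tfrac13,\tfrac35,\tfrac13,-\tfrac13,-\tfrac35,-\tfrac13\big).$$
A common delay is only a time shift, so two consecutive differences are coordinates on the section. In these coordinates the derivative of the return map is
$$\begin{pmatrix}\kappa_5&1\\1&0\end{pmatrix}\cdots\begin{pmatrix}\kappa_0&1\\1&0\end{pmatrix}=\begin{pmatrix}-\frac{11}{15}&\frac65\\[2pt]\frac65&-\frac35\end{pmatrix}\begin{pmatrix}\frac{11}{15}&\frac65\\[2pt]\frac65&\frac35\end{pmatrix}.$$
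Its determinant is $1$ and its trace is $446/225\in(-2,2)$. So its eigenvalues are non-real.

**Small $\delta>0$.** By the implicit function theorem, the fixed point persists. It gives a periodic orbit $\Gamma$ near the hexagon, with some period $T_\delta$, and the eigenvalues remain non-real.

Each smooth piece of (3) has divergence $-3\delta$, and the normal velocity is continuous across the switching surfaces. By Liouville's formula, the return map has determinant $e^{-3\delta T_\delta}$ at its fixed point. The two conjugate eigenvalues therefore have modulus $e^{-3\delta T_\delta/2}<1$, so $\Gamma$ is asymptotically stable. The other assertions follow from the closeness of $\Gamma$ to the hexagon. ∎
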